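\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\G{{\mathcal G}}
\def\U{{\mathbf U}}
\def\D{{\mathbf D}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]

\title{\bf A short proof of the Pag\`es--Yu convergence theorem\\ for Lloyd's algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Pag\`es and Yu on Lloyd's algorithm, for a square integrable distribution which has a convex, possibly unbounded, support and charges no hyperplane. We pass to the limit in two elementary inequalities for one step of the algorithm. This shows at the same time that no cell loses all its mass, that no two generators merge and that every limiting grid is stationary. Neither the convergence of the Voronoi cells nor the continuity of the Lloyd map is needed.
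\end{abstract}

\section{Introduction}

A finite grid of $\R^d$ generates a {\em centroidal Voronoi tessellation} (CVT) for a distribution $\mu$ when each of its points is the $\mu$-mean of its own Voronoi cell. Such grids are used in signal compression, clustering and numerical integration (see~\cite{DFG}). They are most often computed by the method of Lloyd~\cite{Llo}, which repeatedly moves every point to the mean of its cell.

\medskip
Let us fix the setting. Throughout, $X$ is an $\R^d$-valued random vector with distribution $\mu$, and
\begin{equation}\tag{H}
\E|X|^2<+\infty,\qquad \U:={\rm supp}(\mu)\ \mbox{is convex},\qquad \mu(H)=0\ \mbox{for every hyperplane } H.
\end{equation}
Let $N\ge2$. We identify a numbered $\U$-valued grid of full size $N$ with an element of
\[
\D=\{x\in\U^N:\ x_i\ne x_j\ \mbox{for } i\neq j\}.
\]
The open {\em Voronoi cells} of $x\in\D$ and their masses are
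\[
C_j(x)=\{\xi\in\R^d:\ |\xi-x_j|<|\xi-x_i|\ \mbox{for all } i\ne j\},\qquad p_j(x)=\mu\big(C_j(x)\big).
\]
The cells partition $\R^d$ up to a subset of finitely many hyperplanes, so $\sum_jp_j(x)=1$ and the way ties are broken is immaterial. Each $p_j(x)$ is positive, because $C_j(x)$ is a neighbourhood of a point of the support. The {\em Lloyd map} $T$ and {\em Lloyd's algorithm} are defined by
\[
T_j(x)=\E\big(X\,|\,X\in C_j(x)\big),\quad j=1,\dots,N,\qquad\qquad x^{(k+1)}=T(x^{(k)}),\quad k\ge0 .
\]

The algorithm is studied through vector quantization (see~\cite{GL}). The {\em distortion} and the {\em quantization error} of $x\in(\R^d)^N$, and the optimal error at level $N$, are
\[
\G(x)=\E\min_{1\le j\le N}|X-x_j|^2,\qquad e(x)=\sqrt{\G(x)},\qquad e_N(X)=\inf_{(\R^d)^N}e .
\]
By Minkowski's inequality $e$ is $1$-Lipschitz, so $\G$ is continuous. Moreover $\G$ is differentiable at every $x\in\D$, with
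\[
\nabla\G(x)=\Big(2p_j(x)\big(x_j-T_j(x)\big)\Big)_{1\le j\le N}.
\]
Indeed, if $\xi\in C_j(x)$, the function $z\mapsto\min_i|\xi-z_i|^2$ equals $|\xi-z_j|^2$ near $x$. It is also $2(|\xi|+|x|+1)$-Lipschitz on the unit ball around $x$, so dominated convergence applies. Thus the critical points of $\G$ in $\D$ are the fixed points of $T$, that is, the generators of CVTs. They are called {\em stationary}.

\medskip
On the real line, Kieffer~\cite{Kie} proved convergence of the algorithm under a $\log$-concavity assumption (see also~\cite{DEJ}). In higher dimension, where the study of limit points goes back to Sabin and Gray~\cite{SG}, the main difficulty is that $\D$ is not closed: generators might merge in the limit. Emelianenko, Ju and Rand~\cite{EJR} excluded this for an almost everywhere positive density on a bounded convex set. Pag\`es and Yu~\cite{PY} treated bounded sequences of iterates under (H) alone, and showed that a good enough starting grid makes the sequence bounded. More recently, Portales, Cazelles and Pauwels~\cite{PCP} obtained convergence to a single grid for globally subanalytic densities with compact convex support. They take the non-degeneracy of the iterates from~\cite{EJR}.

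\medskip
The proof in~\cite{PY} goes in three stages. Merging is excluded by constructing limits of the median hyperplanes and of the cells, and locating the centroids of the limiting polyhedra. Stationarity is then derived from the almost sure and $L^2$ convergence of conditional expectations. Finally the masses of the cells are bounded from below by means of inscribed balls. Here one short argument, Proposition~\ref{pro:limit}, replaces all three stages, and it takes limits only of $N$ points and $N$ masses. The idea is that a generator whose mass vanishes can be removed at no cost. This forces it to coincide with a generator of positive mass, which Markov's inequality forbids.

\medskip
Section~\ref{sec:2} contains the theorem and its proof. The Appendix shows that the strict inequalities stated in~\cite{PY} require an exception when the algorithm does not move at all.

\medskip
\noindent{\sc Notations:} $\bullet$ $|\cdot|$ and $(\cdot|\cdot)$ are the Euclidean norm and inner product, on $\R^d$ or $(\R^d)^N$.

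\noindent$\bullet$ A {\em slab of width $t$} is a set $\{\xi\in\R^d: c\le(\xi|u)\le c+t\}$ with $c\in\R$ and $|u|=1$. We write $\omega(t)$ for the supremum of $\mu(S)$ over all slabs $S$ of width $t$.

\section{Convergence analysis of the Lloyd iterates}\label{sec:2}

\subsection{The main result}

We start from the classical quadratic majorization of the distortion (see {\em e.g.}~\cite{DEJ}). With $z=y$, the inequality below says that Lloyd's algorithm decreases $\G$. We will need it for other values of $z$ as well.

\begin{Lem}\label{lem:major}
Let $x\in\D$ and $y=T(x)$. For every $z\in(\R^d)^N$,
\begin{equation}\label{eq:major}
\G(z)-\G(x)\le\sum_{j=1}^Np_j(x)|z_j-y_j|^2-\sum_{j=1}^Np_j(x)|x_j-y_j|^2 .
\end{equation}
\end{Lem}

\begin{proof}
Set $Q(z)=\sum_j\int_{C_j(x)}|\xi-z_j|^2\mu(d\xi)$. Then $\G(z)\le Q(z)$ and $\G(x)=Q(x)$. Since $y_j$ is the mean of $C_j(x)$, we have $Q(z)=Q(y)+\sum_jp_j(x)|z_j-y_j|^2$. So the right-hand side of~\eqref{eq:major} is $Q(z)-Q(x)$.
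\end{proof}

\begin{Thm}[Pag\`es and Yu {\cite[Theorem 2.1]{PY}}]\label{thm:main}
Assume {\rm (H)} and let $x^{(0)}\in\D$. Then $x^{(k)}\in\D$ for every $k$, and $e(x^{(k)})$ is non-increasing, with a limit $\ell_\infty\ge e_N(X)$. One has $\ell_\infty<e(x^{(0)})$ unless $x^{(0)}$ is stationary, in which case the sequence is constant.

\smallskip
\noindent$(a)$ Suppose that $(x^{(k)})_{k\ge0}$ is bounded. Then
\[
\liminf_k\ \min_{i\ne j}|x^{(k)}_i-x^{(k)}_j|>0,
\]
and ${\rm dist}(x^{(k)},\mathcal C)\to0$ for some connected component $\mathcal C$ of
\[
\Lambda_\infty=\{x\in\U^N:\ e(x)=\ell_\infty,\ \nabla\G(x)=0\}.
\]
If $\Lambda_\infty$ is locally finite, then $x^{(k)}$ converges to a point of $\Lambda_\infty$.

\smallskip
\noindent$(b)$ {\em Splitting method:} Suppose that $e(x^{(0)})\le e_{N-1}(X)$. Then $(x^{(k)})_{k\ge0}$ is bounded. Moreover $\ell_\infty\in[e_N(X),e_{N-1}(X))$, unless $x^{(0)}$ is stationary with error exactly $e_{N-1}(X)$.
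\end{Thm}

\noindent{\bf Remarks.} $\bullet$ The two ``unless'' clauses are absent from~\cite{PY}. They concern only constant sequences, and the statement is false without them (see the Appendix). We have also corrected evident misprints, such as $\G(x)=0$ for $\nabla\G(x)=0$.

\smallskip
\noindent$\bullet$ The sequence $(x^{(k)})$ is what~\cite{PY} calls a consistent representation of the iterated grids. Convergence of grids is defined there as convergence of this sequence.

\subsection{Boundedness of the iterates: the splitting method}

This step is the Fatou argument of~\cite[Proposition 2.1]{PY}, which comes from the existence theory of optimal quantizers. We include it for completeness.

\begin{Pro}\label{pro:bounded}
A sequence $(x^{(k)})$ in $(\R^d)^N$ such that $e(x^{(k)})\to\ell<e_{N-1}(X)$ is bounded.
\end{Pro}

\begin{proof}
Otherwise there are a subsequence and a set $I$ of at most $N-1$ indices such that $x_i^{(k)}\to b_i\in\R^d$ for $i\in I$ and $|x^{(k)}_i|\to+\infty$ for $i\notin I$. With $\min\emptyset=+\infty$, Fatou's Lemma gives $\ell^2\ge\E\min_{i\in I}|X-b_i|^2\ge e_{N-1}(X)^2$, a contradiction.
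\end{proof}

\subsection{Limiting grids and convergence of bounded iterates}

The next lemma says that the mean of a heavy cell is far from the means of all the other cells, however light these are.

\begin{Lem}\label{lem:slab}
$(a)$ Let $x\in\D$ and $y=T(x)$. Then $y\in\D$ and
\begin{equation}\label{eq:slab}
p_j(x)\le2\,\omega\big(2|y_i-y_j|\big)\quad\mbox{for all } i\ne j .
\end{equation}
$(b)$ $\omega(t)\to0$ as $t\to0$.
\end{Lem}

\begin{proof}
$(a)$ Each $y_j$ lies in $\U$, which is closed and convex. Let $h$ be the signed distance to the median hyperplane of $x_i$ and $x_j$, positive on $C_j(x)$ and negative on $C_i(x)$. It is affine, so $h(y_i)<0<h(y_j)$. It is $1$-Lipschitz, so
\[
0<\E\big(h(X)\,|\,X\in C_j(x)\big)=h(y_j)<|y_i-y_j| .
\]
In particular $y_i\ne y_j$. By Markov's inequality, at least half of the mass of $C_j(x)$ lies in the slab $\{0\le h\le2|y_i-y_j|\}$. This is~\eqref{eq:slab}.

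\smallskip
\noindent$(b)$ Let $X_0,\dots,X_d$ be independent copies of $X$. By (H), each of them almost surely avoids the affine hull of the preceding ones. Hence they span a simplex whose width $W=\min_{|u|=1}\max_{r,s}(X_r-X_s|u)$ is almost surely positive. If they all fall in a given slab of width $t$, then $W\le t$. Therefore $\omega(t)^{d+1}\le\P(W\le t)\to0$.
\end{proof}

By Lemma~\ref{lem:slab}$(a)$, all the iterates of $x^{(0)}\in\D$ lie in $\D$. Write $p^{(k)}_j=p_j(x^{(k)})$. Taking $z=y$ in~\eqref{eq:major} gives
\begin{equation}\label{eq:descent}
\sum_{j=1}^Np_j^{(k)}\big|x_j^{(k+1)}-x_j^{(k)}\big|^2\le\G(x^{(k)})-\G(x^{(k+1)}),
\end{equation}
so $e(x^{(k)})$ decreases to a limit $\ell_\infty\ge e_N(X)$. In the following proposition, each grid is paired with the masses of the {\em preceding} cells, those of which its points are the means.

\begin{Pro}[Limiting grids]\label{pro:limit}
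Suppose that, along a subsequence, $x^{(k+1)}\to b$ and $p^{(k)}\to q$. Then $q_j>0$ for every $j$, and $b\in\D\cap\Lambda_\infty$.
\end{Pro}

\begin{proof}
We have $b\in\U^N$ and $\G(b)=\ell_\infty^2=\lim_k\G(x^{(k)})$. The set $J=\{j:q_j>0\}$ is not empty, since $\sum_jq_j=1$. Take $x=x^{(k)}$ in~\eqref{eq:major} and~\eqref{eq:slab}, drop the last sum in~\eqref{eq:major}, and pass to the limit using Lemma~\ref{lem:slab}$(b)$. We obtain
\begin{gather}
\G(z)\le\G(b)+\sum_{j\in J}q_j|z_j-b_j|^2\quad\mbox{for all } z\in(\R^d)^N,\label{eq:A}\\
b_i\ne b_j\quad\mbox{for all } j\in J \mbox{ and all } i\ne j.\label{eq:B}
\end{gather}

Suppose that some index $i$ is not in $J$. Define $z$ by keeping $z_j=b_j$ for $j\in J$ and moving all the other components onto one of these points. By~\eqref{eq:A},
\[
0\ge\G(z)-\G(b)=\int\Big(\min_{j\in J}|\xi-b_j|^2-\min_{1\le j\le N}|\xi-b_j|^2\Big)\mu(d\xi).
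\]
The integrand is continuous and non-negative. By~\eqref{eq:B} it is positive at $\xi=b_i$, which is a point of ${\rm supp}(\mu)$. So the integral is positive, a contradiction.

Hence $J=\{1,\dots,N\}$, and $b\in\D$ by~\eqref{eq:B}. In particular $\G$ is differentiable at $b$. Since $\G(z)-\G(b)\le|z-b|^2$ for all $z$ by~\eqref{eq:A}, its gradient at $b$ is zero.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Among the preliminary claims, only the strict inequality remains. It follows from~\eqref{eq:descent} with $k=0$, whose left-hand side is positive if $x^{(1)}\ne x^{(0)}$.

\smallskip
\noindent$(a)$ The sequence $(x^{(k+1)},p^{(k)})$ is bounded, and Proposition~\ref{pro:limit} applies to each of its limit points. This has two consequences. First, the nonempty compact set $K$ of limit points of $(x^{(k)})$ is contained in $\D\cap\Lambda_\infty$. As ${\rm dist}(x^{(k)},K)\to0$, this proves the claim on the $\liminf$. Second, $\liminf_k\min_jp_j^{(k)}>0$. The right-hand side of~\eqref{eq:descent} tends to $0$, so $x^{(k+1)}-x^{(k)}\to0$.

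It follows by Ostrowski's argument~\cite{Ost} that $K$ is connected. Indeed, suppose that $K$ is the union of two nonempty compact sets at distance $3r>0$. Eventually the sequence is within $r$ of $K$ and its steps are shorter than $r$. It then stays within $r$ of one of the two sets and cannot accumulate at the other, which is absurd.

Take for $\mathcal C$ the component of $\Lambda_\infty$ containing $K$. If $\Lambda_\infty$ is locally finite, then $K$ is finite and connected, hence a single point, and the sequence converges to it.

\smallskip
\noindent$(b)$ We have $\ell_\infty\le e(x^{(0)})\le e_{N-1}(X)$. If both are equalities, then $x^{(0)}$ is stationary with error $e_{N-1}(X)$ and the sequence is constant. Otherwise $\ell_\infty<e_{N-1}(X)$ and Proposition~\ref{pro:bounded} applies.
\end{proof}

\noindent{\sc Comments.} $\bullet$ Proposition~\ref{pro:limit} does not assume boundedness. Every limit point of any Lloyd sequence in $\D$ is therefore a stationary grid of full size.

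\smallskip
\noindent$\bullet$ Several ingredients have precedents. Deriving stationarity from a limit of majorants is standard for majorization--minimization methods (see {\em e.g.}~\cite{RHL}). That an additional point of the support strictly lowers the distortion is the usual reason why optimal grids have full size (see~\cite{GL} and~\cite[Proposition 2.1]{PY}). Inequality~\eqref{eq:slab} quantifies the known principle that a centroid keeps away from the boundary of its cell (see~\cite[Lemma 2.2]{PY}, and compare~\cite{EJR}). The simplification comes from keeping the weights $q_j$ in~\eqref{eq:A}, so that the inequality which gives stationarity also rules out vanishing cells.

\smallskip
\noindent$\bullet$ The proof of~\cite[Proposition 2.2$(a)$]{PY} uses {\em two} limiting cells of positive mass in a merging cluster, and infers their existence from the positive mass of the whole cluster. On the boundary of $\U$ this inference needs a further argument: for the uniform distribution on $[0,1]$, only one cell of $(\varepsilon,2\varepsilon)$ keeps any mass as $\varepsilon\to0$. The question does not arise above, since~\eqref{eq:B} requires only one of the two indices to be in $J$.

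\section{Appendix: Stationary starting grids}

Nothing here is used in the proof. If $x^{(0)}$ is stationary, then $\ell_\infty=e(x^{(0)})$, so the first exception in Theorem~\ref{thm:main} is necessary. We check that the second one also occurs under the hypothesis $e(x^{(0)})\in(e_N(X),e_{N-1}(X)]$ of~\cite{PY}.

Let $N=3$ and $X_a=(aV_1,V_2)$, where $a>0$ and $(V_1,V_2)$ is uniform on $[0,1]^2$. The grid
\[
x^{(0)}=\big((\tfrac a2,\tfrac16),(\tfrac a2,\tfrac12),(\tfrac a2,\tfrac56)\big)
\]
is stationary for $X_a$, and $e(x^{(0)})^2=\frac{a^2}{12}+\frac1{108}$. Projection on the second axis, and the cut of the rectangle into its left and right halves, give respectively the two bounds
\[
\tfrac1{48}=e_2(V_2)^2\le e_2(X_a)^2\le\tfrac{a^2}{48}+\tfrac1{12}.
\]
Hence $e(x^{(0)})<e_2(X_a)$ for $a=\frac13$ and $e(x^{(0)})>e_2(X_a)$ for $a=2$. The map $a\mapsto e_2(X_a)$ is continuous, because $|X_a-X_{a'}|\le|a-a'|$. So $e(x^{(0)})=e_2(X_a)$ for some $a$. Finally $e_3(X_a)<e_2(X_a)$, as one sees by adding a point of the rectangle to an optimal two-point grid. For this value of $a$ the hypothesis holds, and $\ell_\infty=e_{N-1}(X_a)$.

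\begin{thebibliography}{99}

\bibitem{DEJ} Q.~Du, M.~Emelianenko and L.~Ju (2006). Convergence of the Lloyd algorithm for computing centroidal Voronoi tessellations, {\em SIAM J. Numer. Anal.} {\bf 44}, 102--119.

\bibitem{DFG} Q.~Du, V.~Faber and M.~Gunzburger (1999). Centroidal Voronoi tessellations: applications and algorithms, {\em SIAM Review} {\bf 41}, 637--676.

\bibitem{EJR} M.~Emelianenko, L.~Ju and A.~Rand (2008). Nondegeneracy and weak global convergence of the Lloyd algorithm in $\R^d$, {\em SIAM J. Numer. Anal.} {\bf 46}, 1423--1441.

\bibitem{GL} S.~Graf and H.~Luschgy (2000). {\em Foundations of Quantization for Probability Distributions}, Lecture Notes in Math. 1730, Springer.

\bibitem{Kie} J.~C.~Kieffer (1982). Exponential rate of convergence for Lloyd's method I, {\em IEEE Trans. Inform. Theory} {\bf 28}, 205--210.

\bibitem{Llo} S.~P.~Lloyd (1982). Least squares quantization in PCM, {\em IEEE Trans. Inform. Theory} {\bf 28}, 129--137.

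\bibitem{Ost} A.~M.~Ostrowski (1966). {\em Solution of Equations and Systems of Equations}, 2nd edition, Academic Press.

\bibitem{PY} G.~Pag\`es and J.~Yu (2014). Pointwise convergence of the Lloyd algorithm in higher dimension, arXiv:1401.0192. All numbering and comments above refer to this version.

\bibitem{PCP} L.~Portales, E.~Cazelles and E.~Pauwels (2024). On the sequential convergence of Lloyd's algorithms, arXiv:2405.20744.

\bibitem{RHL} M.~Razaviyayn, M.~Hong and Z.-Q.~Luo (2013). A unified convergence analysis of block successive minimization methods for nonsmooth optimization, {\em SIAM J. Optim.} {\bf 23}, 1126--1153.

\bibitem{SG} M.~J.~Sabin and R.~M.~Gray (1986). Global convergence and empirical consistency of the generalized Lloyd algorithm, {\em IEEE Trans. Inform. Theory} {\bf 32}, 148--155.

\end{thebibliography}
\end{document}
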